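# An Exact Accuracy Test for the Perturbed Extragradient Method for Monotone Variational Inequalities on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perturbed extragradient method of Censor, Gibali and Reich replaces the feasible set $S$ of a variational inequality by a convex set $S_k$ at step $k$. We determine, problem by problem, how accurate these sets must be. Let $S\subset R^n$ be compact and convex with $0$ in its interior, let $f$ be Lipschitz, and monotone on a set containing $S$ and all $S_k$, and suppose that the solution is not unique. Given $\varepsilon_k\downarrow0$, the method converges for all approximations with Hausdorff error $O(\varepsilon_k)$ if and only if $\sum_k\varepsilon_k\|f(s_{C\varepsilon_k})\|<\infty$ for every $C>0$, where $s_\eta$ solves the problem on $(1-\eta)S$. The test is the same whether or not the sets are required to increase inside $S$. If $f$ is only pseudo-monotone with respect to the solution set, convergence for all increasing inner approximations holds exactly when the solution is unique or some solution is interior. This corrects the original convergence theorem for the method.

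**Keywords:** Epi-convergence, extragradient method, Hausdorff distance, nested convex sets, variational inequality.

## 1 Introduction

Given a closed convex set $S\subseteq R^n$ and a mapping $f:R^n\to R^n$, the Variational Inequality Problem (VIP) asks for a point $a$ with

$$a\in S\quad\text{and}\quad\langle f(a),x-a\rangle\ge0\ \text{ for all }x\in S.\tag{1.1}$$

We write $X=\mathrm{SOL}(S,f)$ for its solution set. Korpelevich's extragradient method [7] solves (1.1) with two projections onto $S$ per step. Censor, Gibali and Reich [4] proposed projecting instead onto sets $S_k$ that converge to $S$:

$$y^k=P_{S_k}(x^k-\tau f(x^k)),\qquad x^{k+1}=P_{S_k}(x^k-\tau f(y^k)).\tag{1.2}$$

They also proposed a hybrid in which the second projection is onto a supporting half-space.

We ask: *for a given VIP, exactly how fast must $S_k$ approach $S$ for the iterates to converge?* Throughout, $S$ is a convex body, that is, a compact convex set with nonempty interior, and the origin is placed in its interior.

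For a monotone Lipschitz mapping with a unique solution, any speed will do. When there are several solutions, the answer depends on how strongly $f$ presses against the boundary of a slightly shrunken set. Let $s_\eta$ be any solution of the VIP on $(1-\eta)S$, and let $\varepsilon_k\downarrow0$. We prove (Theorem 5.2) that errors of order $\varepsilon_k$ always yield convergence if and only if

$$\sum_k\varepsilon_k\,\|f(s_{C\varepsilon_k})\|<\infty\quad\text{for every }C>0.\tag{1.3}$$

We call (1.3) the **accuracy test**. It applies to both algorithms and does not depend on the starting point or on the step size $\tau\in(0,1/L)$, where $L$ is a Lipschitz constant of $f$. If it holds, the sets may be placed arbitrarily within the region where $f$ is monotone. If it fails, divergence occurs even for sets that increase inside $S$. For every $p\ge1$ there is a problem whose test reads $\sum_k\varepsilon_k^p<\infty$.

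Section 2 states the algorithms and the test, and Section 3 proves that the test is sufficient. Section 4 introduces sets that steer the iterates along $X$, and Section 5 uses them to prove necessity. Section 6 treats pseudo-monotone mappings and ends with a question.

### 1.1 Relation with previous work

The closest work is [4]. Its Theorem 5.2 asserts that (1.2) converges whenever $S_k\subseteq S_{k+1}\subseteq S$ and $S_k$ epi-converges to $S$, with no condition on the speed. The proof of [4, Lemma 5.1] applies the projection inequality for $S_k$ at a solution of (1.1), which need not belong to $S_k$. The assertion fails already for a constant mapping on a square. Our Theorem 6.1 identifies the problems on convex bodies for which it is true. Conjecture 6.5 of [4], that the inclusions can be dropped, is discussed in Remark 6.4.

Projection methods with perturbed constraint sets were also studied by Santos and Scheimberg [9]. Yang and Zhao [10] proved convergence of perturbed Krasnosel'skii–Mann iterations under a summability condition on the perturbations. Such conditions belong to the theory of quasi-Fejér sequences [5]. They are sufficient conditions, imposed uniformly on a class of problems.

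For nonautonomous evolution equations there are also sufficient conditions that depend on the problem. Attouch, Cabot and Czarnecki [1] use integrability conditions, and Attouch and Cominetti [2] compare the trajectory with a path of approximate solutions that is assumed to have finite length. To our knowledge, no condition that is necessary and sufficient for each individual monotone problem has been given for (1.2).

We use the comparison idea of [2], but assume nothing about the length of the path $\eta\mapsto s_\eta$. Instead, Lemma 3.3 constructs a path of finite length in which $s_\eta$ retains a fixed convex weight. Its proof adapts the induction over hyperplane sections used by Bansal, Böhm, Eliáš, Koumoutsos and Umboh [3] to chase nested convex bodies. This lemma drives both directions of the main theorem.

## 2 The perturbed algorithms and the accuracy test

Let $D=\operatorname{diam}S$, and let $S$ contain the ball of radius $r>0$ about the origin. The gauge and the support function of $S$ are

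$$g(x)=\inf\{t>0\mid x\in tS\},\qquad h(v)=\max_{x\in S}\langle v,x\rangle .$$

The function $g$ is convex and $(1/r)$-Lipschitz, and

$$\langle v,x\rangle\le h(v)g(x),\qquad r\|v\|\le h(v)\le D\|v\|.\tag{2.1}$$

The normal cone of a convex set $Q$ at $z$ is denoted by $N_Q(z)$.

**Definition 2.1** *An **approximation** of $S$ is a sequence $\{S_k\}_{k=0}^\infty$ of nonempty compact convex sets whose Hausdorff distances $d_k$ to $S$ tend to zero. It is **inner** if $S_k\subseteq S$ for all $k$, and **increasing** if $S_k\subseteq S_{k+1}$ for all $k$.*

Since $S$ is compact, $d_k\to0$ is equivalent to the epi-convergence used in [4]; see [8]. Comparing support functions shows that, for $0\le e<1$,

$$d_k\le re\quad\Longrightarrow\quad(1-e)S\subseteq S_k\subseteq(1+e)S.\tag{2.2}$$

We also use the following fact [4, Proposition 4.2]: for any approximation,

$$w^k\to w\quad\Longrightarrow\quad P_{S_k}(w^k)\to P_S(w).\tag{2.3}$$

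The two variants below are Algorithms 4.3 and 6.1 of [4], with an unrestricted starting point. Our theorems hold for each of them.

**Algorithm 2.2** ***The perturbed extragradient algorithm and its hybrid***

***Step 0:*** *Choose $x^0\in R^n$ and $\tau>0$, and put $k=0$.*

***Step 1:*** *Put $y^k=P_{S_k}(x^k-\tau f(x^k))$ and*

$$T_k=\{w\in R^n\mid\langle x^k-\tau f(x^k)-y^k,\,w-y^k\rangle\le0\}.$$

*With $H_k=S_k$ in the plain variant and $H_k=T_k$ in the hybrid variant, put*

$$x^{k+1}=P_{H_k}(x^k-\tau f(y^k)).$$

***Step 2:*** *Increase $k$ by one and repeat Step 1.*

The next two conditions are in force throughout the paper.

**Condition 2.3** *The set $S$ is compact and convex with $0\in\operatorname{int}S$, the mapping $f$ is $L$-Lipschitz on $R^n$, and $0<\tau<1/L$.*

**Condition 2.4** *We have $\langle f(y),y-a\rangle\ge0$ for all $y\in S$ and $a\in X$.*

A Lipschitz mapping given only on $S$ can be extended as $f\circ P_S$. The set $X$ is nonempty and compact, and it is the fixed point set of $P_S(I-\tau f)$; see [6]. Under Condition 2.4 it is also convex, since it then equals $\{a\in S\mid\langle f(y),y-a\rangle\ge0\text{ for all }y\in S\}$. For the reverse inclusion, let $y$ tend to $a$ along a segment.

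The accuracy test requires the following condition, which implies Condition 2.4.

**Condition 2.5** *The mapping $f$ is monotone on a set $\Omega\supseteq S$, that is, $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in\Omega$.*

For inner approximations one may take $\Omega=S$. For each $\eta\in[0,1)$ choose $s_\eta\in\mathrm{SOL}((1-\eta)S,f)$ and define

$$\mu(\eta)=h(-f(s_\eta)).$$

From now on, $\{\varepsilon_k\}$ is a positive nonincreasing sequence tending to zero. By (2.1), the test (1.3) is equivalent to the next condition.

**Condition 2.6** *For every $C>0$ we have $\sum_k\varepsilon_k\,\mu(C\varepsilon_k)<\infty$, where the finitely many terms with $C\varepsilon_k\ge1$ are omitted.*

**Lemma 2.7** *Under Condition 2.5, for every $\eta\in[0,1)$ and $y\in\Omega$,*

$$\langle f(y),s_\eta-y\rangle\le\langle f(s_\eta),s_\eta-y\rangle\le\mu(\eta)\,(g(y)-1+\eta).\tag{2.4}$$

*Moreover, $\mu(\eta)\le\mu(\eta')$ whenever $0\le\eta<\eta'<1$, however the solutions are chosen.*

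**Proof.** The first inequality is monotonicity. The point $s_\eta$ maximizes $\langle-f(s_\eta),\cdot\rangle$ over $(1-\eta)S$, so $\langle-f(s_\eta),s_\eta\rangle=(1-\eta)\mu(\eta)$. Together with (2.1), this gives the second inequality. Applying it at $\eta$ with $y=s_{\eta'}$, and at $\eta'$ with $y=s_\eta$, and adding, we get

$$0\le\langle f(s_\eta)-f(s_{\eta'}),s_\eta-s_{\eta'}\rangle\le(\mu(\eta')-\mu(\eta))(\eta'-\eta).\qquad∎$$

If $\tilde\mu$ comes from another choice of solutions, then $\tilde\mu(\eta)\le\mu(2\eta)$ for $0<\eta<1/2$. Hence Condition 2.6 does not depend on the choice.

## 3 Convergence when the test holds

Put $\rho=1-\tau^2L^2>0$ and

$$\nu^k=x^k-\tau f(y^k)-x^{k+1}.$$

Let $z^k=x^{k+1}$ in the plain variant and $z^k=y^k$ in the hybrid variant. The first lemma is the usual extragradient estimate (compare [4, Lemma 3.2]), with the normal term retained so that the comparison point may lie outside $S_k$.

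**Lemma 3.1** *For arbitrary nonempty closed convex sets $S_k$, we have $z^k\in S_k$, $\nu^k\in N_{S_k}(z^k)$ and*

$$\|x^{k+1}-y^k\|\le\tau L\|x^k-y^k\|.\tag{3.1}$$

*For every $u\in R^n$,*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\rho\|x^k-y^k\|^2-2\tau\langle f(y^k),y^k-u\rangle-2\langle\nu^k,z^k-u\rangle.\tag{3.2}$$

**Proof.** In both variants $y^k=P_{H_k}(x^k-\tau f(x^k))$, so (3.1) follows from the nonexpansiveness of $P_{H_k}$.

The claim about $\nu^k$ is clear in the plain variant. In the hybrid variant, $\nu^k$ is a nonnegative multiple of $x^k-\tau f(x^k)-y^k\in N_{S_k}(y^k)$, and if $\nu^k\neq0$, then $x^{k+1}$ lies on the boundary of $T_k$. Thus $\langle\nu^k,x^{k+1}-z^k\rangle=0$ in both variants.

Drop the index and write $x^+=x^{k+1}$. Since $x-x^+=\tau f(y)+\nu$,

$$\begin{aligned}\|x^+-u\|^2&=\|x-u\|^2-\|x-x^+\|^2-2\langle\tau f(y)+\nu,x^+-u\rangle\\&=\|x-u\|^2-2\tau\langle f(y),y-u\rangle-2\langle\nu,z-u\rangle\\&\quad-\|x-y\|^2-\|x^+-y\|^2+2\langle x-\tau f(y)-y,x^+-y\rangle.\end{aligned}$$

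As $x^+\in H_k\subseteq T_k$, the last term is at most

$$2\tau\langle f(x)-f(y),x^+-y\rangle\le\tau^2L^2\|x-y\|^2+\|x^+-y\|^2.$$

This proves (3.2). ∎

The iterates always approach $X$, so convergence can fail only through a drift along $X$.

**Lemma 3.2** *For every approximation, $\{x^k\}$ is bounded and all its cluster points lie in $X$. The differences $y^k-x^k$, $z^k-x^k$ and $x^{k+1}-x^k$ tend to zero. There is a constant $M$ such that*

$$\|x^{k+1}-a\|^2\le\|x^k-a\|^2-\rho\|x^k-y^k\|^2+Md_k\quad\text{for all }a\in X,\ k\ge0.\tag{3.3}$$

**Proof.** The points $y^k\in S_k$ are bounded, and (3.1) gives $\|x^{k+1}\|\le\tau L\|x^k\|+2\|y^k\|$. Hence $\{x^k\}$ and $\{\nu^k\}$ are bounded.

For $a\in X$ we have $\langle\nu^k,a-z^k\rangle\le\|\nu^k\|d_k$. The function $y\mapsto\langle f(y),a-y\rangle$ is nonpositive on $S$ and Lipschitz on bounded sets, uniformly in $a\in X$. Its value at $y^k$ is therefore at most a constant times $d_k$. Now (3.2) gives (3.3).

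Put $V_k=\operatorname{dist}(x^k,X)^2$ and fix $\sigma>0$. There is $c>0$ such that $\|x^k-y^k\|\ge c$ for all large $k$ with $V_k\ge\sigma$. Otherwise, by (2.3), a subsequence of such iterates would converge to a fixed point of $P_S(I-\tau f)$ outside $X$.

Apply (3.3) with $a=P_X(x^k)$. For large $k$ we obtain $V_{k+1}\le V_k-\rho c^2/2$ if $V_k\ge\sigma$, and $V_{k+1}\le2\sigma$ otherwise. Thus $V_k\le2\sigma$ eventually, and so $V_k\to0$. By (2.3) it follows that $y^k-x^k\to0$, and (3.1) gives the remaining limits. ∎

We shall compare the iterates with moving points. Say that $\{u_k\}_{k\ge k_0}$ has **finite length** if $\sum_k\|u_{k+1}-u_k\|<\infty$. For such a sequence and any approximation, boundedness gives

$$\|x^{k+1}-u_{k+1}\|^2-\|x^{k+1}-u_k\|^2\le\text{const}\cdot\|u_{k+1}-u_k\|.$$

Summing (3.2) with $u=u_k$ therefore yields

$$\sup_N\ \sum_{k=k_0}^N\Big(\tau\langle f(y^k),y^k-u_k\rangle+\langle\nu^k,z^k-u_k\rangle\Big)<\infty.\tag{3.4}$$

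The next lemma supplies the comparison points.

**Lemma 3.3** *Let $K_0\supseteq K_1\supseteq\cdots$ be a finite or infinite sequence of compact convex sets in an affine subspace of dimension $m$, and let $v_k\in K_k$ be arbitrary. Then there are points*

$$u_k\in4^{-m}v_k+(1-4^{-m})K_k\subseteq K_k$$

*with $\sum_k\|u_{k+1}-u_k\|\le c_m\operatorname{diam}K_0$, where $c_m=2^{m+1}-2$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Let $\Delta=\operatorname{diam}K_0$. Divide the indices into the consecutive, possibly empty, blocks

$$I_i=\{k\mid2^{-i-1}\Delta<\operatorname{diam}K_k\le2^{-i}\Delta\},\qquad i\ge0.$$

For any remaining indices, the sets $K_k$ are one and the same singleton, and we put $u_k=v_k$.

Fix a nonempty block $I_i$. By compactness, $\bigcap_{k\in I_i}K_k$ contains points $p,q$ with $\|p-q\|\ge2^{-i-1}\Delta$. Let $H$ be their perpendicular bisector in the given subspace. It has dimension $m-1$.

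For $k\in I_i$, one of the segments $[v_k,p]$ and $[v_k,q]$ meets $H$. Say the second does, at $v_k'=\theta v_k+(1-\theta)q$. Then

$$\theta\,2^{-i}\Delta\ge\theta\|v_k-q\|=\|v_k'-q\|\ge\tfrac12\|p-q\|\ge2^{-i-2}\Delta .$$

So $\theta\ge1/4$, and hence $v_k'\in\frac14v_k+\frac34K_k$.

Apply the induction hypothesis to the sets $K_k\cap H$ and the points $v_k'$, $k\in I_i$. It gives points

$$u_k\in4^{-(m-1)}v_k'+(1-4^{-(m-1)})K_k\subseteq4^{-m}v_k+(1-4^{-m})K_k$$

whose total movement inside the block is at most $c_{m-1}2^{-i}\Delta$. The step leaving the block, if there is one, has both ends in the last set of the block, so its length is at most $2^{-i}\Delta$. Summing over $i$ gives the bound $2(c_{m-1}+1)\Delta=c_m\Delta$. ∎

**Theorem 3.4** *Assume Conditions 2.3, 2.5 and 2.6. For every approximation with $S_k\subseteq\Omega$ and $d_k=O(\varepsilon_k)$, and every starting point, Algorithm 2.2 converges to a solution of (1.1).*

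**Proof.** Choose $C_0>0$ so that $e_k=C_0\varepsilon_k$ satisfies $d_k\le re_k$, and put $\eta_k=2\cdot4^ne_k$. We consider only indices so large that $\eta_k<1$. Define

$$K_k=\big\{u\in S\ \big|\ \langle f(y),u-y\rangle\le\mu(\eta_k)\big(\eta_k+\max\{g(y)-1,0\}\big)\text{ for all }y\in\Omega\big\}.$$

These sets are compact and convex, and they decrease because $\mu$ is nondecreasing. By (2.4), $s_{\eta_k}\in K_k$. Lemma 2.7, with an arbitrary point of $X$ taken as $s_0$, also shows that $X\subseteq K_k$.

By (2.2), $g(y^k)\le1+e_k$. Hence

$$\langle f(y^k),u-y^k\rangle\le\beta_k:=2\eta_k\mu(\eta_k)\quad\text{for all }u\in K_k,\tag{3.5}$$

and $\sum_k\beta_k<\infty$ by Condition 2.6. Since $z^k$ maximizes $\langle\nu^k,\cdot\rangle$ over $S_k\supseteq(1-e_k)S$, we also have

$$\langle\nu^k,z^k-u\rangle\ge(1-e_k-g(u))\,h(\nu^k)\quad\text{for all }u\in R^n.\tag{3.6}$$

Apply Lemma 3.3 with $v_k=s_{\eta_k}$. The resulting sequence $u_k\in K_k$ has finite length, and

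$$g(u_k)\le4^{-n}(1-\eta_k)+1-4^{-n}=1-2e_k.$$

By (3.5) and (3.6), the $k$th term in (3.4) is at least $e_kh(\nu^k)-\tau\beta_k$. Consequently,

$$\sum_ke_kh(\nu^k)<\infty.$$

Now let $a$ be a cluster point of $\{x^k\}$. By Lemma 3.2, $a\in X\subseteq K_k$. Inequalities (3.2), (3.5) and (3.6) with $u=a$ give

$$\|x^{k+1}-a\|^2\le\|x^k-a\|^2+2\tau\beta_k+2e_kh(\nu^k).$$

The added terms are nonnegative and summable, so $\|x^k-a\|$ converges. Its limit is zero because $a$ is a cluster point. ∎

## 4 The steering sets

To move the iterates toward a chosen solution $a$, we remove from $S$ a boundary layer whose depth grows quadratically with the distance from $a$. For $a\in S$ and $0<\delta\le D$, put $\Lambda=1+2D^2/\delta^2$. For $0<t<1/\Lambda$, define

$$Q(a,\delta,t)=\{x\in R^n\mid c(x)\le0\},\qquad c(x)=g(x)-1+t\Big(1+\frac{2\|x-a\|^2}{\delta^2}\Big).\tag{4.1}$$

This set is compact and convex, it grows as $t$ decreases, and

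$$(1-\Lambda t)S\subseteq Q(a,\delta,t)\subseteq(1-t)S.\tag{4.2}$$

In particular, it contains the origin, and its Hausdorff distance to $S$ is at most $D\Lambda t$.

**Lemma 4.1** *Let $z\in Q=Q(a,\delta,t)$ satisfy $\|z-a\|\ge\delta$, and let $\nu\in N_Q(z)$. Then*

$$\langle\nu,z-w\rangle\ge0\quad\text{for all }w\in S\text{ with }\|w-a\|\le\delta/4,\tag{4.3}$$

*and*

$$\langle\nu,z-a\rangle\ge\tfrac12rt\|\nu\|.\tag{4.4}$$

**Proof.** We may assume that $\nu\ne0$. Since $c(0)<0$, we then have $c(z)=0$ and $\nu=\lambda\xi$ with $\lambda>0$ and $\xi\in\partial c(z)$. For $w\in S$, the strong convexity of $c$ and the bound $g(w)\le1$ give

$$\langle\xi,z-w\rangle\ge\frac{2t}{\delta^2}\|z-w\|^2-c(w)\ge\frac{2t}{\delta^2}\big(\|z-w\|^2-\|w-a\|^2\big)-t.$$

If $\|w-a\|\le\delta/4$, then $\|z-w\|\ge3\delta/4$ and the right-hand side is nonnegative. This proves (4.3).

For $w=a$ the right-hand side is at least $t$. Moreover,

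$$\|\xi\|\le\frac1r+\frac{4tD}{\delta^2}\le\frac1r+\frac2D\le\frac2r.$$

Hence $\lambda\ge r\|\nu\|/2$, and (4.4) follows. ∎

**Definition 4.2** *A positive nonincreasing sequence $t_k\to0$ is **steering** if the following holds for all $a\in X$ and $\delta\in(0,D]$. For every starting point and every approximation with $S_k=Q(a,\delta,t_k)$ for all large $k$, we have $\|z^k-a\|<\delta$ for infinitely many $k$.*

The target can be changed infinitely often without losing the inclusions between the sets or the order of accuracy.

**Lemma 4.3** *Suppose that $X$ has more than one point and that $\{t_k\}$ is steering. Then, for every starting point, there is an increasing inner approximation with $d_k=O(t_k)$ for which $\{x^k\}$ does not converge.*

**Proof.** Take distinct $a,b\in X$ and put $\delta=\|a-b\|/3$. Choose $k_0$ with $\Lambda t_{k_0}<1$, and let $S_k=Q(a,\delta,t_{k_0})$ for $k<k_0$.

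At $k_0$ we start a phase with target $a$. In this phase we put $S_k=Q(a,\delta,t_k)$ until, at some index $j$, we have $\|z^j-a\|<\delta$. Such an index exists, since continuing forever would contradict Definition 4.2.

Let $i>j$ be the first index with $\Lambda t_i\le t_j$, and keep $S_k=S_j$ for $j<k<i$. By (4.2),

$$S_j\subseteq(1-t_j)S\subseteq(1-\Lambda t_i)S\subseteq Q(b,\delta,t_i).$$

At $i$ we start a phase with target $b$, and we continue in this way, alternating the targets.

The sets increase inside $S$. We have $d_k\le D\Lambda t_k$ before $k_0$ and during the phases, and $d_k\le D\Lambda t_j\le D\Lambda^2t_k$ between phases. The sequence $\{z^k\}$ comes within $\delta$ of each of $a$ and $b$ infinitely often, so it does not converge. By Lemma 3.2, neither does $\{x^k\}$. ∎

## 5 Divergence when the test fails

We apply Lemma 3.3 a second time, to a different decreasing family of sets.

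**Lemma 5.1** *Assume Condition 2.5. If $\sum_k\varepsilon_k\mu(C\varepsilon_k)=\infty$ for some $C>0$, then $t_k=2C\varepsilon_k$ is steering.*

**Proof.** Let $a\in X$ and $\delta\in(0,D]$. Suppose, for a contradiction, that $S_k=Q(a,\delta,t_k)$ and $\|z^k-a\|\ge\delta$ for all $k\ge k_0$. For these $k$, define

$$K_k=\{u\in S\mid\langle f(y),y-u\rangle\ge0\text{ for all }y\in(1-t_k)S\}.$$

These are decreasing compact convex sets. By (2.4), the point $v_k=s_{C\varepsilon_k}$ satisfies

$$\langle f(y),y-v_k\rangle\ge C\varepsilon_k\,\mu(C\varepsilon_k)\quad\text{for all }y\in(1-t_k)S.$$

In particular, $v_k\in K_k$. Lemma 3.3 gives a sequence $u_k\in4^{-n}v_k+(1-4^{-n})K_k$ of finite length. Since $y^k\in S_k\subseteq(1-t_k)S$,

$$\langle f(y^k),y^k-u_k\rangle\ge4^{-n}C\varepsilon_k\,\mu(C\varepsilon_k).$$

Put $\theta=\delta/(4D)$ and $w_k=(1-\theta)a+\theta u_k$. This sequence has finite length, lies in $S$ and satisfies $\|w_k-a\|\le\delta/4$. By (4.3), $\langle\nu^k,z^k-w_k\rangle\ge0$. By Condition 2.4, $\langle f(y^k),y^k-a\rangle\ge0$. Therefore

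$$\tau\langle f(y^k),y^k-w_k\rangle+\langle\nu^k,z^k-w_k\rangle\ge\tau\theta4^{-n}C\varepsilon_k\,\mu(C\varepsilon_k).$$

The right-hand side has infinite sum, which contradicts (3.4) for the sequence $\{w_k\}$. ∎

We can now state the main result.

**Theorem 5.2** *Assume Conditions 2.3 and 2.5, and suppose that (1.1) has more than one solution. Let $\{\varepsilon_k\}$ be positive and nonincreasing with limit zero. For either variant of Algorithm 2.2, the following are equivalent.*

*(i) For every $C>0$, $\sum_k\varepsilon_k\|f(s_{C\varepsilon_k})\|<\infty$.*

*(ii) For every starting point and every approximation with $S_k\subseteq\Omega$ and $d_k=O(\varepsilon_k)$, the iterates converge to a solution.*

*(iii) There is a starting point from which the iterates converge for every increasing inner approximation with $d_k=O(\varepsilon_k)$.*

**Proof.** Statement (i) is equivalent to Condition 2.6, so it implies (ii) by Theorem 3.4. Clearly (ii) implies (iii). If (i) fails, then (iii) fails by Lemmas 5.1 and 4.3. ∎

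If $f(a)\ne0$ for some $a\in X$, then $\mu(\eta)\ge h(-f(a))>0$ for all $\eta\in(0,1)$ by Lemma 2.7. In that case the test is $\sum_k\varepsilon_k<\infty$. When $f$ vanishes on $X$, many other thresholds occur.

**Example 5.3** Let $S=[-1,1]^2$ and $f(x)=(0,\varphi(1+x_2))$, where $\varphi$ is nondecreasing, Lipschitz and positive on $(0,\infty)$. Then $X$ is the bottom edge, and $\|f(s_\eta)\|=\varphi(\eta)$.

If $\varphi(s)=s^{p-1}$ on $(0,2]$, with $p=1$ or $p\ge2$, the test is $\sum_k\varepsilon_k^p<\infty$.

If $\varphi(s)=e^{-1/s}$ for $s>0$, the test holds exactly when $\varepsilon_k\log k\to0$. Indeed, this limit makes the terms of the series eventually smaller than $k^{-2}$. Conversely, the terms are nonincreasing, so convergence forces $k\varepsilon_ke^{-1/(C\varepsilon_k)}\to0$. Since $\varepsilon_k\ge e^{-1/(C\varepsilon_k)}$ eventually, we get $\varepsilon_k\log k\le2/C$ eventually, for every $C$.

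**Example 5.4** Let $1<q<\infty$ and

$$S=\{x\in R^3\mid|x_1|^q+|x_2|^q\le1,\ |x_3|\le1\},\qquad f(x)=(-x_2,\ x_1-1,\ 0).$$

The mapping is affine with skew linear part, hence monotone. Every point $(1,0,x_3)\in S$ is a solution. For $0<\eta<1$, define $x_1,x_2>0$ by

$$x_1^{q-1}=(1-\eta)^q,\qquad x_2^q=x_1^{q-1}(1-x_1).$$

Then $x_1^q+x_2^q=(1-\eta)^q$, and $-f(x_1,x_2,0)=(x_2,1-x_1,0)$ is a positive multiple of the outer normal $(x_1^{q-1},x_2^{q-1},0)$. So we may take $s_\eta=(x_1,x_2,0)$.

As $\eta\to0$, the number $1-x_1$ is of order $\eta$, and thus $\|f(s_\eta)\|$ is of order $\eta^{1/q}$. The test is $\sum_k\varepsilon_k^{1+1/q}<\infty$. For a circular cylinder the exponent is $3/2$.

**Remark 5.5** The exponents between $1$ and $2$ cannot occur for cocoercive mappings. Suppose that $\langle f(x)-f(y),x-y\rangle\ge\alpha\|f(x)-f(y)\|^2$ on $S$, with $\alpha>0$, and let $a\in X$. If $f(a)\ne0$, the exponent is $1$. If $f(a)=0$, then (2.4) gives

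$$\alpha\|f(s_\eta)\|^2\le\langle f(s_\eta),s_\eta-a\rangle\le\eta D\|f(s_\eta)\|,$$

so $\sum_k\varepsilon_k^2<\infty$ already implies the test.

## 6 Further consequences

We now drop monotonicity and keep only Conditions 2.3 and 2.4. For convex bodies, these correspond to the hypotheses of [4, Theorem 5.2]. If $a\in X$, $S_k=Q(a,\delta,t)$ and $\|z^k-a\|\ge\delta$, then (3.2), (4.4) and Condition 2.4 give

$$\|x^{k+1}-a\|^2\le\|x^k-a\|^2-\rho\|x^k-y^k\|^2-rt\|\nu^k\|.\tag{6.1}$$

This inequality determines when no condition on the speed is needed.

**Theorem 6.1** *Assume Conditions 2.3 and 2.4.*

*(i) If $X$ is a singleton or meets $\operatorname{int}S$, then Algorithm 2.2 converges to a solution for every inner approximation and every starting point.*

*(ii) Otherwise, for every starting point there is an increasing inner approximation for which the set of cluster points of $\{x^k\}$ is all of $X$.*

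**Proof.** (i) The singleton case follows from Lemma 3.2. If $a\in X\cap\operatorname{int}S$, then $a\in S_k$ for large $k$, by (2.2). Hence $\|x^k-a\|$ is eventually nonincreasing, by (3.2). Since $X$ is convex, such points $a$ are dense in $X$. It follows that $\lim_k\|x^k-a\|$ exists for every $a\in X$. Taking $a$ to be a cluster point proves convergence.

(ii) Fix $a\in X$, $\delta\in(0,D]$ and $t\in(0,1/\Lambda)$, and run the algorithm from any point with the constant set $Q(a,\delta,t)$. We claim that $\|z^k-a\|<\delta$ for some $k$. If not, (6.1) gives $x^k-y^k\to0$ and $\nu^k\to0$. By (3.1),

$$\tau f(y^k)=x^k-x^{k+1}-\nu^k\to0.$$

Since $y^k\in(1-t)S$, the mapping $f$ has a zero in $\operatorname{int}S$. This zero is a solution, contrary to the assumption.

Choose $a_i\in X$ so that every point of $X$ is a cluster point of $\{a_i\}_{i\ge1}$. Let $\delta_i=D/i$, with corresponding constants $\Lambda_i\ge3$. Put $t_0=1/2$ and $t_i=t_{i-1}/\Lambda_i$. By (4.2), the sets $Q_i=Q(a_i,\delta_i,t_i)$ increase inside $S$ and converge to $S$.

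Use $Q_i$ until a step gives $\|z^k-a_i\|<\delta_i$, and then pass to $Q_{i+1}$. By the claim, each stage is finite. Every point of $X$ is then a cluster point of $\{z^k\}$, and Lemma 3.2 completes the proof. ∎

All these sets contain the origin, so starting there meets the requirement of [4] that the initial point lie in the first set. Thus Example 5.3 with $\varphi\equiv1$ is a counterexample to [4, Theorem 5.2] and to the corresponding claim for the hybrid algorithm.

When $f$ has no zero in $S$, the exact threshold can also be found without monotonicity.

**Theorem 6.2** *Assume Conditions 2.3 and 2.4. Suppose that $X$ has more than one point and that $f$ has no zero in $S$. Then statements (ii) and (iii) of Theorem 5.2, with the requirement $S_k\subseteq\Omega$ omitted, are each equivalent to $\sum_k\varepsilon_k<\infty$.*

**Proof.** If the series converges, apply (3.3) at a cluster point, as at the end of the proof of Theorem 3.4.

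If it diverges, then by Lemma 4.3 it suffices to show that $t_k=\varepsilon_k$ is steering. Suppose that $S_k=Q(a,\delta,t_k)$ and $\|z^k-a\|\ge\delta$ for all large $k$. Then (6.1) gives $\sum_k\varepsilon_k\|\nu^k\|<\infty$. But $\nu^k+\tau f(y^k)\to0$ by Lemma 3.2, so $\liminf_k\|\nu^k\|\ge\tau\min_S\|f\|>0$. This is a contradiction. ∎

**Remark 6.3** The divergence in Theorem 6.1(ii) is not specific to the extragradient step. In that situation, every solution $z$ of the VIP on $Q(a,\delta,t)$, with $a\in X$, satisfies $\|z-a\|<\delta$. Otherwise (4.4) with $\nu=-f(z)\ne0$ would contradict Condition 2.4.

Now take any deterministic rule that computes $x^{k+1}$ from $f$ and $S_0,\dots,S_k$, and whose iterates approach $\mathrm{SOL}(Q,f)$ whenever the sets are eventually equal to a convex body $Q$. Keeping each $Q_i$ until an iterate lies within $2\delta_i$ of $a_i$ makes this rule diverge too.

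**Remark 6.4** Conjecture 6.5 of [4] proposes removing the inclusions $S_k\subseteq S_{k+1}\subseteq S$ with the help of the distances

$$d_\gamma(S_k,S)=\sup_{\|x\|\le\gamma}\|P_{S_k}(x)-P_S(x)\|.$$

As a claim of convergence without a condition on the speed, it is false by Theorem 6.1. For monotone mappings, however, Theorem 5.2 shows that the inclusions do not affect the accuracy required.

That theorem also holds with the hypothesis $d_k=O(\varepsilon_k)$ replaced by $d_\gamma(S_k,S)=O(\varepsilon_k)$ for every $\gamma$. For sufficiency, note that $d_k\le d_\gamma(S_k,S)$ when $\gamma$ is large.

For necessity, we check that $d_\gamma(Q(a,\delta,t),S)=O(t)$ as $t\to0$, with $a$, $\delta$ and $\gamma$ fixed. The two projections agree on $Q=Q(a,\delta,t)$. If $x\notin Q$, $\|x\|\le\gamma$ and $z=P_Q(x)$, then $g(z)=1-O(t)$ and

$$x-z=\lambda\big(\zeta+4t(z-a)/\delta^2\big),\qquad\zeta\in\partial g(z),\quad\lambda\ge0.$$

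The multiplier is bounded, because $\langle x-z,z\rangle\ge\lambda(c(z)-c(0))\ge\lambda(1-\Lambda t)$. So $x'=z+\lambda\zeta$ equals $x+O(t)$, and

$$z=P_{g(z)S}(x')=g(z)\,P_S\big(x'/g(z)\big)=P_S(x)+O(t).$$

**Remark 6.5** For the plain variant, the results extend to compact convex sets with empty interior, such as products of probability simplices, provided that $x^0$ and all $S_k$ lie in the affine hull $V$ of $S$. Place the origin in the relative interior of $S$, work in $V$, and replace $f$ by $P_V\circ f$. This changes neither the solutions nor the iterates.

Both directions of Theorem 5.2 use Lemma 3.3, whose constants depend on the dimension. We leave the following question open.

**Question 6.6** *Let $S$ be a bounded closed convex set with nonempty interior in a Hilbert space, and let $f$ be monotone and Lipschitz, with more than one solution of (1.1). Does (1.3) characterize weak convergence of the iterates for all approximations with error $O(\varepsilon_k)$?*
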